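\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}

\title{A dichotomy for approximate Walrasian equilibria in discrete exchange economies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an exchange economy with $m \geq 2$ indivisible items, monotone valuations and
quasi-linear utilities. Its Walrasian distance is the least factor within which the values of
bundles must be raised for an exact Walrasian equilibrium to exist.
This paper shows that the classes of valuations that are closed under the bundling of items are
of only two kinds.
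In a class of the first kind there is a $k$ such that every valuation is $k$-subadditive:
$v(D) \leq \sum_{l} v(D - A_{l})$ for every partition $A_{1}, \ldots , A_{k}$ of a bundle $D$.
The distance is then at most $3 k^{4} (\log_{2} m)^{\log_{2} k}$ and the integral gap is at most
$8 k^{2}$.
Every other class approximates, up to scaling, all single-minded valuations, and both its
worst distance and its worst gap are $(1 + o(1)) \sqrt{m}$.
The main step shows that a $k$-subadditive valuation is within a factor
$k (\log_{2} m)^{\log_{2} k}$ of a class in which local equilibria of quality
$(\frac{1}{2k^{3}} , 1)$ always exist.
Every economy has a local equilibrium of quality $(\frac{1}{\sqrt{m}} , 1)$, and this order is
optimal even for two subadditive agents.

Keywords: discrete exchange economies; Walrasian equilibria; local equilibria;
bounded complementarity
\end{abstract}

\section{Background} \label{sec:background}
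Which preferences allow a market of indivisible items to be cleared by item prices?
For exact equilibria the answer is classical.
Gross substitutes valuations guarantee a Walrasian equilibrium~\cite{KC}, and no larger class
containing the unit-demand valuations does~\cite{GS}.
A given economy has an equilibrium iff no fractional allocation is better than the best integral
one~\cite{BM}.

Since these conditions are demanding, many weaker notions have been studied.
Fu, Kleinberg and Lavi~\cite{FKL} introduced conditional equilibria, which exist for all XOS
valuations.
One may also price bundles~\cite{FGL}, endow the agents with an attachment to what they
own~\cite{BDO,EFF}, post two prices for each item~\cite{FSW}, or minimize the agents'
regret~\cite{DHSS}.
Lehmann~\cite{Leh} proposed to measure the quality of the best equilibrium of an economy.
His local equilibria are conditional equilibria relaxed by two parameters, and he showed that
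their quality is bounded below when the valuations are $a$-submodular.
He also found that a natural relaxation of Walrasian equilibria, in which utilities are
discounted, can fail completely with only three items.
He was therefore doubtful that economies without a Walrasian equilibrium have something close
to one.

The $a$-submodular valuations of~\cite{LLN} are one of several proposals for limiting
complementarity. Others are the MPH hierarchy~\cite{MPH} and the widths of~\cite{CTZ}.
Each of them gives a sufficient condition for good behavior.
They do not tell us which condition is necessary, or what lies beyond them.

\section{This paper} \label{sec:this}
We shall measure an economy by the factor within which its valuations must be changed for an
exact Walrasian equilibrium to appear.
The factor must hold for every agent and every bundle, so no agent may be sacrificed to the others.
We shall consider all classes of valuations that are closed under bundling, i.e., that remain the
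same if several items are packed together and sold as one.
The submodular, XOS, subadditive, $a$-submodular and MPH-$d$ valuations form such classes.

Our main result, Theorem~\ref{the:main}, is that the worst distance in such a class is either
at most polylogarithmic in the number $m$ of items, or $(1 + o(1)) \sqrt{m}$, as for unrestricted
valuations. No growth rate in between is possible.
The same line separates the classes with a bounded integral gap from those with a gap of
$(1 + o(1)) \sqrt{m}$.
The line is drawn by one family of inequalities, which we call $k$-subadditivity.
For $k = 2$ this is ordinary subadditivity.
A class is on the bad side exactly when it approximates single-minded valuations of all sizes.

The good side reaches well beyond the familiar classes.
There are $3$-subadditive valuations that are a factor $m^{1 - o(1)}$ away from all subadditive,
$a$-submodular and MPH-$d$ valuations, for any fixed $a$ and $d$.
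Nevertheless, Theorem~\ref{the:structure} shows that each $k$-subadditive valuation can be
changed by a polylogarithmic factor, with no knowledge of the other agents, so that local
equilibria of a quality depending only on $k$ exist.

We also determine the order of the quality of local equilibria that can be guaranteed with no
assumption on the valuations.
This closes the gap between $\sqrt{m}$ and $m$ left open in~\cite{EFF} for endowment equilibria.

One question remains unsettled: we do not know whether the polylogarithmic bound on the distance
can be replaced by a constant.
We obtain a constant when the allocation may be a lottery and the agents' conditions are required
in expectation.
For $k = 2$, a logarithmic distance follows from~\cite{Dob,BR,FKL} and a gap of $2$ is due to
Feige~\cite{Fei}. The new cases on the good side are $k \geq 3$.

\section{Plan of this paper} \label{sec:plan}
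Section~\ref{sec:exchange} fixes the model and recalls local equilibria.
Section~\ref{sec:approx} defines the Walrasian distance.
Section~\ref{sec:bounded} defines $k$-subadditivity and states the dichotomy.
Sections~\ref{sec:existence} and~\ref{sec:wild} prove the upper and the lower bound of order
$\sqrt{m}$.
Section~\ref{sec:supported} describes valuations that guarantee good local equilibria, and
Section~\ref{sec:structure} shows that they approximate every $k$-subadditive valuation.
Section~\ref{sec:gap} bounds the integral gap and completes the proof of the dichotomy.
Sections~\ref{sec:open} and~\ref{sec:conclusion} contain open questions and concluding remarks.
Appendix~\ref{app:far} compares $3$-subadditive valuations with the familiar classes.

\section{Exchange economies and local equilibria} \label{sec:exchange}
An economy $E$ has a set $X$ of $m$ items and a set $N$ of $n$ agents.
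Agent $i$ has a {\em valuation} $v_{i} : 2^{X} \rightarrow \mathbb{R}$, i.e., a monotone function
with $v_{i}(\emptyset) = 0$.
We write $v(A \mid S) = v(A \cup S) - v(S)$.
An allocation $f$ gives the agents pairwise disjoint bundles $S_{i}$ and may leave items
unallocated. Its value is $val(f) = \sum_{i} v_{i}(S_{i})$, and $M$ is the largest such value.

A fractional allocation $x$ consists of numbers $x_{i}^{D} \geq 0$, for $i \in N$ and
$D \subseteq X$, such that $\sum_{D} x_{i}^{D} \leq 1$ for every agent $i$ and
$\sum_{i} x_{ij} \leq 1$ for every item $j$, where $x_{ij} = \sum_{D \ni j} x_{i}^{D}$.
Its value is $val(x) = \sum_{i , D} x_{i}^{D} v_{i}(D)$, and $M_{F}$ is the largest such value.
The {\em integral gap} is $\gamma(E) = M_{F} / M$, taken to be $1$ if all valuations are zero.

Prices are nonnegative and $p(A) = \sum_{j \in A} p_{j}$.
Logarithms are to base $2$, except for $\ln$.

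\begin{definition}[\cite{Leh}] \label{def:local}
Let $r , s > 0$. A pair $(f , p)$ is an $(r , s)$-local equilibrium if unallocated items have
price $0$ and every agent $i$ satisfies:
\begin{enumerate}
\item {\bf Individual Rationality}: $v_{i}(S_{i}) \geq r \, p(S_{i})$,
\item {\bf Outward Stability}: $s \, v_{i}(A \mid S_{i}) \leq p(A)$ for every
$A \subseteq X - S_{i}$.
\end{enumerate}
\end{definition}
Since prices can be rescaled, existence depends only on the product $r s$.

\section{Approximate Walrasian equilibria} \label{sec:approx}
\begin{definition} \label{def:approx}
Let $\alpha \geq 1$. A pair $(f , p)$ is an $\alpha$-Walrasian equilibrium if unallocated items
have price $0$ and, for every $i \in N$ and every $A \subseteq X$,
\begin{equation} \label{eq:approx}
\alpha \, v_{i}(S_{i}) - p(S_{i}) \: \geq \: v_{i}(A) - p(A).
\end{equation}
The Walrasian distance $\alpha(E)$ is the infimum of the numbers $\alpha$ for which $E$ has such
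an equilibrium.
\end{definition}
For $\alpha = 1$ this is a Walrasian equilibrium.
The first part of the next lemma justifies the word {\em distance}.
The second part is a first welfare theorem.

\begin{lemma} \label{le:distance}
\begin{enumerate}
\item A pair $(f , p)$ is $\alpha$-Walrasian iff it is a Walrasian equilibrium for some
valuations $v'_{i}$ such that $v_{i} \leq v'_{i} \leq \alpha v_{i}$.
\item In this case $M_{F} \leq \alpha \, val(f)$. Therefore $\gamma(E) \leq \alpha(E)$.
\end{enumerate}
\end{lemma}
\begin{proof}
An equilibrium for such valuations $v'_{i}$ clearly satisfies~(\ref{eq:approx}).
Conversely, let $v'_{i}(A) = \max ( v_{i}(A) , \alpha v_{i}(S_{i}) )$ if $A \supseteq S_{i}$,
and $v'_{i}(A) = v_{i}(A)$ otherwise.
This is a valuation between $v_{i}$ and $\alpha v_{i}$, and
$v'_{i}(S_{i}) = \alpha v_{i}(S_{i})$.
A bundle whose value is unchanged is no better than $S_{i}$, by~(\ref{eq:approx}).
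Any other bundle contains $S_{i}$ and has the same new value as $S_{i}$.

The left side of~(\ref{eq:approx}) is nonnegative, as one sees by taking $A = \emptyset$.
Hence, for every fractional allocation $x$,
\[
val(x) \leq \sum_{i} \bigl( \alpha v_{i}(S_{i}) - p(S_{i}) \bigr) + p(X) = \alpha \, val(f).
\]
\end{proof}

\begin{example}
Two agents value any one of three items at $0$, any two at $3$ and all three at $4$.
\end{example}
This is the economy in which the relaxation considered in~\cite{Leh} has no equilibrium of
positive quality.
Giving everything to one agent, at a price of $3/2$ per item, is a $9/8$-Walrasian equilibrium.

Local equilibria of a nearby economy provide approximate Walrasian equilibria.
\begin{lemma} \label{le:transfer}
Let $\lambda \geq 1$ and let $w_{i}$ be valuations such that
$w_{i} \leq v_{i} \leq \lambda w_{i}$.
If $(f , p)$ is an $(r , s)$-local equilibrium for the $w_{i}$, then $(f , \lambda p / s)$ is a
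$\lambda ( 1 + \frac{1}{r s} )$-Walrasian equilibrium for the $v_{i}$.
\end{lemma}
\begin{proof}
Let $p' = \lambda p / s$. By Outward Stability,
\[
v_{i}(A) \leq \lambda \, w_{i}(A \cup S_{i}) \leq \lambda \, w_{i}(S_{i}) + p'(A - S_{i})
\leq \lambda \, v_{i}(S_{i}) + p'(A).
\]
By Individual Rationality, $p'(S_{i}) \leq \frac{\lambda}{r s} v_{i}(S_{i})$.
The sum of these two inequalities is~(\ref{eq:approx}).
\end{proof}

\section{Bounded complementarity and the dichotomy} \label{sec:bounded}
\begin{definition} \label{def:ksub}
Let $k \geq 2$ be an integer. A valuation $v$ is $k$-subadditive if, for every bundle $D$ and
every partition of $D$ into $k$ possibly empty parts $A_{1} , \ldots , A_{k}$,
\begin{equation} \label{eq:ksub}
v(D) \: \leq \: \sum_{l = 1}^{k} v(D - A_{l}).
\end{equation}
A class of valuations is {\em tame} if there is a $k$ for which all its members are
$k$-subadditive. Otherwise it is {\em wild}.
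\end{definition}
By monotonicity, (\ref{eq:ksub}) then holds for any pairwise disjoint subsets $A_{l}$ of $D$,
and a $k$-subadditive valuation is $(k + 1)$-subadditive.
A single-minded agent, who needs all of $t \geq 1$ given items and values nothing else, has a
$k$-subadditive valuation iff $k > t$.
Inequality~(\ref{eq:ksub}) is a quantitative form of closure under a near-unanimity
operation~\cite{BP}. Such operations also play a role in the approximability of constraint
satisfaction problems~\cite{DKM}.

\begin{definition}
Let $v$ be a valuation on $X$, let $Y$ be a finite set and let $A_{y}$, $y \in Y$, be pairwise
disjoint, possibly empty, subsets of $X$.
The valuation $T \mapsto v( \bigcup_{y \in T} A_{y} )$ on $Y$ is a {\em bundling} of $v$.
\end{definition}
A bundling may merge, rename or delete items, and may add worthless ones.
For a class $\cC$, let $\alpha_{\cC}(m)$ and $\gamma_{\cC}(m)$ be the suprema of $\alpha(E)$ and
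$\gamma(E)$ over the economies with $m$ items, any number of agents and valuations in $\cC$.

\begin{theorem}[Dichotomy] \label{the:main}
Let $\cC$ be a nonempty class of valuations closed under bundling.
\begin{enumerate}
\item If $\cC$ is tame, with all its members $k$-subadditive, then for all $m \geq 2$
\[
\alpha_{\cC}(m) \leq 3 k^{4} (\log m)^{\log k}
\qquad \mbox{and} \qquad \gamma_{\cC}(m) \leq 8 k^{2}.
\]
\item If $\cC$ is wild then, as $m$ grows,
\[
(1 - o(1)) \sqrt{m} \: \leq \: \gamma_{\cC}(m) \: \leq \: \alpha_{\cC}(m) \: \leq \: 1 + \sqrt{m}.
\]
\end{enumerate}
\end{theorem}
The proof occupies Sections~\ref{sec:existence} to~\ref{sec:gap}.
Closure under bundling is used only for the lower bound.

\section{Existence in arbitrary economies} \label{sec:existence}
The threshold $\sqrt{m}$ is familiar from algorithms that approximate the social
optimum~\cite{LOS,BN}.
We shall show that a greedy allocation based on it can be given stable prices.

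\begin{theorem} \label{the:sqrt}
Every economy has a $(\frac{1}{\sqrt{m}} , 1)$-local equilibrium in which all items are
allocated. Therefore $\alpha(E) \leq 1 + \sqrt{m}$.
\end{theorem}
\begin{proof}
Begin with empty bundles $S_{i}$ and with the set $U = X$ of unsold items.
As long as $U \neq \emptyset$, compute $V = \max_{i} v_{i}(U \mid S_{i})$ and perform one of the
following steps.
\begin{itemize}
\item If some agent $i$ and some $A \subseteq U$ satisfy
$v_{i}(A \mid S_{i}) > |A| \, V / \sqrt{m}$, move $A$ from $U$ to $S_{i}$ and price each of its
items at $V$. Call this an ordinary step.
\item Otherwise give all of $U$ to an agent who attains $V$, and price each of its items at
$V / \sqrt{m}$. Call this the closing step.
\end{itemize}
Every step sells at least one item.
In every step the total price of the items sold is at most $\sqrt{m}$ times the increase in the
value of the buyer's bundle.
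The final bundles therefore satisfy $p(S_{i}) \leq \sqrt{m} \, v_{i}(S_{i})$.

Let $A$ be nonempty and disjoint from the final bundle $S_{i}$.
Consider the first step that sells an item of $A$, and let $S'_{i}$, $U$ and $V$ refer to the
beginning of this step. Then $A \subseteq U$ and
$S'_{i} \subseteq S_{i} \subseteq S'_{i} \cup U$.
If the step is ordinary,
\[
v_{i}(A \mid S_{i}) \leq v_{i}(S'_{i} \cup U) - v_{i}(S'_{i}) \leq V \leq p(A).
\]
If it is the closing step, $i$ is not the buyer and $S_{i} = S'_{i}$.
Since no ordinary step was possible, $v_{i}(A \mid S_{i}) \leq |A| \, V / \sqrt{m} = p(A)$.
The bound on $\alpha(E)$ follows from Lemma~\ref{le:transfer} with $\lambda = 1$.
\end{proof}

Ezra, Feldman and Friedler~\cite{EFF} add to the value of a bundle $A$ a gain $g(A \cap S_{i})$,
which is largest when the agent keeps all of his bundle $S_{i}$.
They show that an equilibrium may require values to be inflated by a factor of order $\sqrt{m}$,
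that order $m$ suffices, and they ask for the truth.
Take $g(S_{i}) = \sqrt{m} \, v_{i}(S_{i})$, and $g = 0$ on proper subsets of $S_{i}$.
At the prices of Theorem~\ref{the:sqrt} the bundle $S_{i}$ then has utility at least
$v_{i}(S_{i})$.
By Outward Stability no superset of $S_{i}$ is better, and every other bundle has utility at most
$v_{i}(S_{i})$. An inflation of $1 + \sqrt{m}$ is therefore always enough.

The following example, in the spirit of the lower bound of~\cite{EFF}, shows that the quality in
Theorem~\ref{the:sqrt} has the right order even without complementarity.
\begin{example} \label{ex:grid}
The items are the cells of a $t \times t$ grid, $t \geq 2$.
Agent $1$ values a nonempty bundle at $2$ if it contains a row and at $1$ otherwise.
Agent $2$ does the same with columns.
\end{example}
Both valuations are subadditive.
Every row meets every column, so in any allocation one agent, say agent $1$, has no complete line
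of his kind, and $val(f) \leq 3$.
In an $(r , s)$-local equilibrium each row costs at least $s$, since agent $1$ would gain at least
$1$ by completing it. Hence $s t \leq p(X) \leq 3 / r$ and $r s \leq 3 / \sqrt{m}$.

The same count applies to the two-price equilibria of~\cite{FSW}: the high prices sum to at least
$t$ and the low prices to at most $3$.
The discrepancy, i.e., the difference of these sums divided by $val(f)$, is thus unbounded for
subadditive agents, which answers a question asked there.

Note that this economy has $\alpha(E) \leq 2$: give each agent a nonempty bundle, at zero prices.
The quality of local equilibria can collapse under a bounded change in the valuations.
This is why the dichotomy is stated for the Walrasian distance.

\section{Wild classes} \label{sec:wild}
A failure of $k$-subadditivity is an almost single-minded agent in disguise.
\begin{lemma} \label{le:single}
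Let $\cC$ be closed under bundling and contain a valuation that is not $k$-subadditive.
There is a $c > 0$ with the following property.
For every finite $X$ and every $T \subseteq X$ of size $t$, $1 \leq t \leq k$, some valuation in
$\cC$ on $X$ gives the value $c$ to all supersets of $T$, and at most $c / (k - t + 1)$ to all
other bundles.
\end{lemma}
\begin{proof}
Take $v \in \cC$ and a partition that violate~(\ref{eq:ksub}), and let $c = v(D)$.
Number the parts so that $v(D - A_{l})$ is nondecreasing in $l$.
These $k$ numbers sum to less than $c$, so each of the first $t$ is at most $c / (k - t + 1)$.
Let the items of $T$ stand for $A_{1} , \ldots , A_{t - 1}$ and
$A_{t} \cup \cdots \cup A_{k}$, and let the other items of $X$ stand for $\emptyset$.
A superset of $T$ stands for $D$.
Any other bundle stands for a subset of $D - A_{l}$ for some $l \leq t$.
\end{proof}

We can now transfer to any wild class the standard bad example for single-minded agents.
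\begin{theorem} \label{the:wild}
If $\cC$ is wild and closed under bundling, then $\gamma_{\cC}(m) \geq (1 - o(1)) \sqrt{m}$.
\end{theorem}
\begin{proof}
Let $q$ be the largest prime with $n = q^{2} + q + 1 \leq m$.
By the prime number theorem $q = (1 - o(1)) \sqrt{m}$.
Identify $n$ of the items with the points of the projective plane of order $q$.
For each of its $n$ lines $T$, introduce an agent with the valuation of Lemma~\ref{le:single},
with $t = q + 1$ and $k$ large.
Every point lies on $q + 1$ lines, so $M_{F} \geq n c / (q + 1) \geq q c$.
Any two lines meet, so $M \leq c + n c / (k - q)$.
Since $k$ may be arbitrarily large, $\gamma_{\cC}(m) \geq q$.
\end{proof}

\section{Local equilibria in $d$-supported economies} \label{sec:supported}
We now turn to tame classes.
The following property says that an owner can price his items so as to be compensated for any
sale, without asking much more than his bundle is worth.
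It is a relative of the balanced prices of~\cite{DFKL}.

\begin{definition}
Let $d \geq 1$. A valuation $w$ is $d$-supported if every bundle $S$ has prices $p_{j}$,
$j \in S$, such that
\begin{equation} \label{eq:supported}
p(S) \leq d \, w(S) \qquad \mbox{and} \qquad
w(S) - w(S - B) \leq p(B) \ \mbox{ for all } B \subseteq S.
\end{equation}
\end{definition}
The familiar classes fit in as follows.
\begin{itemize}
\item The $1$-supported valuations are the XOS valuations.
\item An MPH-$d$ valuation is a maximum of functions $S \mapsto \sum_{e \subseteq S} h_{e}$,
where $h_{e} \geq 0$ and $1 \leq |e| \leq d$.
It is $d$-supported: take a function that attains the maximum at $S$ and let
$p_{j} = \sum_{j \in e \subseteq S} h_{e}$.
\item An $a$-submodular valuation satisfies $w(A \mid T) \leq a \, w(A \mid T')$ whenever
$T' \subseteq T$ and $A \cap T = \emptyset$~\cite{Leh}.
It is $a$-supported: order $S$, let $p_{j}$ be $a$ times the marginal value of $j$ given its
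predecessors, and add the items of $B$ to $S - B$ in this order.
\end{itemize}
A $d$-supported valuation is $k$-subadditive for $k \geq d + 1$, because
$\sum_{l} w(D - A_{l}) \geq (k - d) \, w(D)$.

The next proof is the one known for XOS valuations~\cite{CKS,FKL}.
\begin{lemma} \label{le:second}
If all valuations $w_{i}$ are $d$-supported, every optimal allocation is part of a
$(\frac{1}{d} , 1)$-local equilibrium.
\end{lemma}
\begin{proof}
Price each $S_{i}$ as in~(\ref{eq:supported}) and the unallocated items at $0$.
Individual Rationality is immediate.
If a bundle $A \subseteq X - S_{i}$ is moved to agent $i$, the other agents lose at most $p(A)$
altogether. By optimality, $w_{i}(A \mid S_{i}) \leq p(A)$.
\end{proof}

\section{The structure of $k$-subadditive valuations} \label{sec:structure}
Inequality~(\ref{eq:ksub}) speaks of only $k$ disjoint losses at a time, whereas
(\ref{eq:supported}) needs a single price vector that covers all losses.
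The two are nevertheless equivalent up to a polylogarithmic factor.

\begin{theorem} \label{the:structure}
For every $k$-subadditive valuation $v$ on $m \geq 2$ items there is a $2 k^{3}$-supported
valuation $w$ such that
\[
w \: \leq \: v \: \leq \: k \, (\log m)^{\log k} \, w.
\]
\end{theorem}

Call a random subset $R$ of $S$ {\em $\epsilon$-full} in $S$ if $\Pr [ j \notin R ] \leq \epsilon$
for every $j \in S$. No independence between items is assumed.
The {\em height} of $R$ is the largest value that $v(R)$ takes with positive probability.
Our tool is an amplification step of the kind used to build small threshold
formulas~\cite{Val,CDI}.

\begin{lemma} \label{le:amplify}
Let $v$ be $k$-subadditive.
If $S$ has an $\epsilon$-full random subset of height $h$, it has a
$(k^{2} \epsilon^{2} / 2)$-full random subset of height at most $k h$.
\end{lemma}
\begin{proof}
Draw independent copies $R_{1} , \ldots , R_{k}$ of the given subset.
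Let $R$ consist of the items of $S$ that are missing from at most one copy.
An item is missing from $R$ with probability at most $\binom{k}{2} \epsilon^{2}$.
The sets $A_{l} = R - R_{l}$ are pairwise disjoint and $R - A_{l} \subseteq R_{l}$.
Therefore $v(R) \leq \sum_{l} v(R_{l}) \leq k h$.
\end{proof}

Fix $\delta = 1 / (2 k^{2})$ and define
\[
u(S) \: = \: \mbox{the least height of a $\delta$-full random subset of $S$}.
\]
The minimum exists because $v$ takes finitely many values.
The definition resembles that of the anyprice share~\cite{BEF}, with a lower bound on the
marginals in place of an upper bound.
The choice $R = S$ shows that $0 \leq u \leq v$.
If $S' \subseteq S$ and $R$ is $\delta$-full in $S$, then $R \cap S'$ is $\delta$-full in $S'$.
Hence $u$ is a valuation.
Repeated amplification shows that it is close to $v$.

\begin{lemma} \label{le:close}
For every $S$, $v(S) \leq (\log m)^{\log k} \, u(S)$.
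\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:amplify} $t$ times to a random subset that attains $u(S)$.
The quantity $k^{2} \epsilon / 2$ starts at $1/4$ and is squared at each step.
We obtain an $\epsilon_{t}$-full subset $R$ of height at most $k^{t} u(S)$, where
$\epsilon_{t} = (2 / k^{2}) \, 4^{- 2^{t}}$.
Let $t \geq 0$ be the largest integer with $2^{t} \leq \log m$.
Then $4^{2^{t}} > m$, so $m \epsilon_{t} < 1$ and $R = S$ with positive probability.
Thus $v(S) \leq k^{t} u(S)$, and $k^{t} = (2^{t})^{\log k} \leq (\log m)^{\log k}$.
\end{proof}

A single amplification shows that $u$ withstands small losses, with constants that do not depend
on $m$.
\begin{lemma} \label{le:robust}
Every bundle $T$ has weights $q^{T}_{j} \geq 0$, $j \in T$, such that $q^{T}(T) \leq 2 k^{2}$ and
$u(T - B) \geq u(T) / k$ for every $B \subseteq T$ with $q^{T}(B) \leq 1$.
\end{lemma}
\begin{proof}
If $u(T) = 0$, take zero weights.
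Otherwise call $B \subseteq T$ {\em harmful} if $u(T - B) < u(T) / k$.
The set $T$ itself is harmful.

Suppose that some distribution over harmful sets $B$ has $\Pr [ j \in B ] \leq \delta$ for all
$j \in T$.
Draw $B$, and then draw $R$ from a $\delta$-full random subset of $T - B$ of height $u(T - B)$.
Then $R$ is $2 \delta$-full in $T$ and its height is less than $u(T) / k$.
Since $k^{2} (2 \delta)^{2} / 2 = \delta$, Lemma~\ref{le:amplify} provides a $\delta$-full random
subset of $T$ of height less than $u(T)$, a contradiction.

Every distribution over harmful sets therefore contains some item with probability greater than
$\delta$.
By the minimax theorem there is a probability vector $y$ on $T$ such that $y(B) > \delta$ for
every harmful $B$. Take $q^{T} = y / \delta$.
\end{proof}

We can now prove Theorem~\ref{the:structure}.
\begin{proof}
Define
\[
w(S) \: = \: \max_{T \subseteq X} \: \frac{u(T)}{k} \, \bigl( 1 - q^{T}(T - S) \bigr).
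\]
This function is monotone, and the choice $T = S$ gives $w(S) \geq u(S) / k$.
If the term of some $T$ is positive then $q^{T}(T - S) < 1$, and by Lemma~\ref{le:robust}
\begin{equation} \label{eq:term}
\frac{u(T)}{k} \: \leq \: u(T \cap S) \: \leq \: u(S).
\end{equation}
Hence $u / k \leq w \leq u$. In particular $w$ is a valuation, and the required inequalities
between $w$ and $v$ follow from $u \leq v$ and Lemma~\ref{le:close}.

It remains to find prices for a bundle $S$.
If $w(S) = 0$, zero prices satisfy~(\ref{eq:supported}).
Otherwise let $T$ attain the maximum.
Put $p_{j} = u(T) \, q^{T}_{j} / k$ for $j \in S \cap T$ and $p_{j} = 0$ for $j \in S - T$.
For $B \subseteq S$, the term of the same $T$ gives
\[
w(S - B) \geq \frac{u(T)}{k} \bigl( 1 - q^{T}(T - S) - q^{T}(T \cap B) \bigr) = w(S) - p(B).
\]
Finally, by~(\ref{eq:term}),
$p(S) \leq 2 k^{2} \, u(T) / k \leq 2 k^{2} u(S) \leq 2 k^{3} w(S)$.
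\end{proof}

\begin{corollary} \label{co:tame}
Let $E$ have $m \geq 2$ items and $k$-subadditive valuations, and let
$\lambda = k (\log m)^{\log k}$.
There are valuations $w_{i}$, each depending only on $v_{i}$ and $k$, such that
$w_{i} \leq v_{i} \leq \lambda w_{i}$ and the economy of the $w_{i}$ has a
$(\frac{1}{2 k^{3}} , 1)$-local equilibrium.
Consequently $\alpha(E) \leq 3 k^{4} (\log m)^{\log k}$.
\end{corollary}
\begin{proof}
By Theorem~\ref{the:structure} and Lemmas~\ref{le:second} and~\ref{le:transfer}, since
$k (1 + 2 k^{3}) \leq 3 k^{4}$.
\end{proof}

The exponent $\log k$ in Theorem~\ref{the:structure} is optimal for every $k$, even if $2 k^{3}$
is replaced by a larger constant.
We use a power of the usual set cover valuation (see, e.g., \cite{BR}).
\begin{example} \label{ex:cover}
Let $X$ be the set of the $m = 2^{t} - 1$ nonzero vectors of $\mathbb{F}_{2}^{t}$, and let
$H_{z} = \{ j \in X : z \cdot j = 1 \}$ for $z \in \mathbb{F}_{2}^{t}$.
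Let $c(S)$ be the least number of sets $H_{z}$ that cover $S$, and let $v = c^{\log k}$.
\end{example}
Since $c$ is subadditive, $c(D - A_{l}) + c(D - A_{l'}) \geq c(D)$ for any two parts of a
partition of $D$.
The average of the numbers $c(D - A_{l})$ is thus at least $c(D) / 2$.
By convexity $\sum_{l} v(D - A_{l}) \geq k \, ( c(D) / 2 )^{\log k} = v(D)$, so $v$ is
$k$-subadditive.
Fewer than $t$ linear forms have a common nonzero root, so
$v(X) \geq t^{\log k} \geq (\log m)^{\log k}$.

Let $w \leq v$ be $d$-supported, and let $R$ be the union of $h = \lceil \log 2d \rceil$ sets
$H_{z}$, with the vectors $z$ uniform and independent.
Each item is missing from $R$ with probability at most $1 / (2d)$.
Averaging~(\ref{eq:supported}) with $S = X$ and $B = X - R$ gives
$w(X) \leq h^{\log k} + w(X) / 2$.
Thus $w(X) \leq 2 h^{\log k}$, whatever $m$ is.

\section{The integral gap} \label{sec:gap}
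For the integral gap the logarithmic factors can be avoided.
We shall allocate the items in many copies of the economy at once.
A tentative bundle is claimed in $k$ copies, and each of its items is lost in only one of them.
This is a random finite version of the guiding graph that Feige~\cite{Fei} introduced for
subadditive valuations and that was extended in~\cite{SS}.
Efficient versions for subadditive valuations appear in~\cite{MNP}.

\begin{theorem} \label{the:round}
Let all valuations be $k$-subadditive and let $x$ be a fractional allocation.
There is a random allocation such that, for every agent $i$ and every item $j$,
\[
\Ex [ v_{i}(S_{i}) ] \geq \frac{1}{8 k^{2}} \sum_{D} x_{i}^{D} v_{i}(D)
\qquad \mbox{and} \qquad \Pr [ j \in S_{i} ] \leq x_{ij}.
\]
It can be sampled without access to the valuations, in time polynomial in $n$, $m$, $k$ and the
size of the support of $x$.
\end{theorem}
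\begin{proof}
Take $W = 4 k^{2} m$ copies of the economy and draw $n m$ independent {\em claims}.
A claim consists of a uniformly chosen agent $i$, a bundle that equals $D$ with probability
$x_{i}^{D}$ and is empty with the remaining probability, and a list of $k$ copies.
The entries of the list are uniform and independent of each other and of the rest of the claim.
A claim whose bundle contains $j$ is a $j$-claim.
A {\em $j$-chain} is a sequence of copies in which any two consecutive ones are listed by a common
$j$-claim.
We discard a claim if, with respect to all the claims drawn,
\begin{enumerate}
\item it lists some copy twice, or
\item for some item $j$, two distinct copies on its list are joined by a $j$-chain that uses
other claims only, or
\item it shares a copy with another claim of the same agent.
\end{enumerate}

Fix a claim and condition on its agent and its bundle.
We shall show that it is kept with probability at least $1/2$.
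Any other claim is a $j$-claim that lists two given distinct copies with probability at most
$k^{2} / (n W^{2})$.
A shortest $j$-chain repeats neither a copy nor a claim.
The probability that the other claims join two given distinct copies by a $j$-chain is therefore
at most
\[
\sum_{h \geq 1} (n m)^{h} \, W^{h - 1} \Bigl( \frac{k^{2}}{n W^{2}} \Bigr)^{h}
\: = \: \frac{1}{W} \sum_{h \geq 1} 4^{- h} \: = \: \frac{1}{3 W}.
\]
The first two events together have probability at most
$\binom{k}{2} (1 + m / 3) / W \leq 1/6$.
The third has probability at most $n m \cdot k^{2} / (n W) = 1/4$.
The claim is thus kept with probability at least $1/2$.

We now allocate item $j$.
Form the bipartite graph that joins each kept $j$-claim to the $k$ copies on its list.
It is a forest, since a claim on a cycle would have been discarded.
Root each tree at a copy.
In every copy that is not a root, give $j$ to the agent of the claim that is the parent of this
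copy. Doing so for every item defines an allocation in each copy.

Consider a kept claim with agent $i$ and bundle $D$.
Let $A_{l}$ be the set of the items $j \in D$ in whose forest the parent of the claim is the
$l$-th copy on its list.
The sets $A_{1} , \ldots , A_{k}$ partition $D$, and in the $l$-th copy agent $i$ receives
$D - A_{l}$.
By~(\ref{eq:ksub}) his values in these $k$ copies sum to at least $v_{i}(D)$.
Different kept claims of $i$ list different copies.
The expected sum of his values over all $W$ copies is therefore at least
\[
n m \cdot \frac{1}{n} \cdot \frac{1}{2} \sum_{D} x_{i}^{D} v_{i}(D).
\]
Output the allocation of a uniformly chosen copy. Dividing by $W$ gives the first inequality.
Agent $i$ receives $j$ only if one of his $j$-claims lists the chosen copy, and this has
probability at most $n m \cdot (x_{ij} / n) \cdot k / W \leq x_{ij}$.
\end{proof}

Theorem~\ref{the:main} is now proved.
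Its first part is Corollary~\ref{co:tame} together with Theorem~\ref{the:round}, applied to an
optimal $x$.
Its second part follows from Theorem~\ref{the:wild}, Lemma~\ref{le:distance} and
Theorem~\ref{the:sqrt}.

An optimal fractional allocation can be found in polynomial time with demand queries~\cite{BN}.
With such queries every tame class therefore admits a randomized constant-factor approximation of
the social optimum in polynomial time.
We also obtain an equilibrium in lotteries with a constant factor.

\begin{corollary} \label{co:lottery}
If all valuations are $k$-subadditive, there are prices $p$ and a random allocation such that every
item of positive price is allocated with probability $1$ and, for all $i$ and $A$,
\[
\Ex \bigl[ 8 k^{2} \, v_{i}(S_{i}) - p(S_{i}) \bigr] \: \geq \: v_{i}(A) - p(A).
\]
\end{corollary}
\begin{proof}
Let $x$ be an optimal fractional allocation.
An optimal solution of the dual program consists of prices $p$ and numbers $\pi_{i} \geq 0$ with
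$\pi_{i} \geq v_{i}(A) - p(A)$ for all $A$.
By complementary slackness $\sum_{D} x_{i}^{D} v_{i}(D) = \pi_{i} + \sum_{j} p_{j} x_{ij}$, and
$\sum_{i} x_{ij} = 1$ whenever $p_{j} > 0$.
Take the allocation of Theorem~\ref{the:round} and let $y_{ij} = \Pr [ j \in S_{i} ]$.
Whenever $j$ is left unallocated, give it to $i$ with probability
$(x_{ij} - y_{ij}) / (1 - \sum_{i'} y_{i'j})$.
No value decreases, and $i$ now receives $j$ with probability exactly $x_{ij}$.
The expectation in the statement is thus at least $\pi_{i}$.
\end{proof}

The least possible $k$ determines the gap of a class up to a square.
Suppose that $\cC$ is closed under bundling and that some member is not $k$-subadditive.
Let $t = \lceil k / 2 \rceil$, take the $t + 1$ vertices of a complete graph as agents and its
edges as items, and apply Lemma~\ref{le:single} to the edges at each vertex.
At most one agent receives all his edges and $k - t + 1 \geq t$, so $M \leq 2 c$.
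Since $M_{F} \geq (t + 1) c / 2$, the gap is at least $(k + 2) / 8$.
Hence, if $\kappa$ is the least integer for which all members of $\cC$ are $\kappa$-subadditive,
\[
\kappa / 8 \: \leq \: \sup_{m} \gamma_{\cC}(m) \: \leq \: 8 \kappa^{2}.
\]

\section{Summary and open questions} \label{sec:open}
For a class closed under bundling the following have been shown to be equivalent:
it is tame; its integral gap is bounded; its Walrasian distance is at most polylogarithmic;
its Walrasian distance is $o(\sqrt{m})$.

Is the Walrasian distance of a tame class bounded by a constant?
Example~\ref{ex:cover} shows that approximation by $d$-supported valuations cannot prove this, but
it gives no lower bound on the distance itself.
For subadditive agents, constant guarantees for every agent have recently been obtained for the
maximin share~\cite{FF,NPS}. Those methods may be relevant, although an equilibrium also requires
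common prices at which every agent accepts his own bundle.

What is the worst gap of $k$-subadditive economies, between the orders $k$ and $k^{2}$?
Theorem~\ref{the:structure} is an existence result.
Can the equilibria of Corollary~\ref{co:tame} be found with polynomially many demand queries?

\section{Conclusion: the limits of item prices} \label{sec:conclusion}
The thesis of~\cite{Leh} is that item prices work reasonably well when complementarity is limited.
For classes closed under bundling, the results above identify the limitation that is needed.
Agents may have strong and intricate complementarities, provided that no bundle can be cut into
arbitrarily many parts, each of them indispensable for almost all of its value.
If such bundles occur, the class is asymptotically as bad for item prices as the class of all
valuations. If they do not, a polylogarithmic change in the valuations restores an exact
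Walrasian equilibrium.

\begin{thebibliography}{99}
\bibitem{BDO} M.~Babaioff, S.~Dobzinski and S.~Oren.
Combinatorial auctions with endowment effect. EC 2018.
\bibitem{BEF} M.~Babaioff, T.~Ezra and U.~Feige.
Fair-share allocations for agents with arbitrary entitlements.
{\em Math. Oper. Res.} 49, 2024.
\bibitem{BP} K.~Baker and A.~Pixley.
Polynomial interpolation and the Chinese remainder theorem for algebraic systems.
{\em Math. Z.} 143, 1975.
\bibitem{BR} K.~Bhawalkar and T.~Roughgarden.
Welfare guarantees for combinatorial auctions with item bidding. SODA 2011.
\bibitem{BM} S.~Bikhchandani and J.~Mamer.
Competitive equilibrium in an exchange economy with indivisibilities.
{\em J. Econ. Theory} 74, 1997.
\bibitem{BN} L.~Blumrosen and N.~Nisan.
On the computational power of demand queries. {\em SIAM J. Comput.} 39, 2009.
\bibitem{CTZ} W.~Chen, S.-H.~Teng and H.~Zhang.
Capturing complementarity in set functions by going beyond submodularity/subadditivity.
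arXiv:1805.04436.
\bibitem{CKS} G.~Christodoulou, A.~Kov\'{a}cs and M.~Schapira.
Bayesian combinatorial auctions. {\em J. ACM} 63, 2016.
\bibitem{CDI} G.~Cohen, I.~Damg{\aa}rd, Y.~Ishai, J.~K\"{o}lker, P.~B.~Miltersen, R.~Raz and
R.~Rothblum. Efficient multiparty protocols via log-depth threshold formulae. CRYPTO 2013.
\bibitem{DKM} V.~Dalmau, A.~Krokhin and R.~Manokaran.
Towards a characterization of constant-factor approximable Min CSPs. SODA 2015.
\bibitem{Dob} S.~Dobzinski.
Two randomized mechanisms for combinatorial auctions. APPROX 2007.
\bibitem{DHSS} A.~Duguet, T.~Harks, M.~Schmidt and J.~Schwarz.
Minimal regret Walras equilibria for combinatorial markets. arXiv:2511.09021.
\bibitem{DFKL} P.~D\"{u}tting, M.~Feldman, T.~Kesselheim and B.~Lucier.
Prophet inequalities made easy: stochastic optimization by pricing non-stochastic inputs.
FOCS 2017.
\bibitem{EFF} T.~Ezra, M.~Feldman and O.~Friedler.
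A general framework for endowment effects in combinatorial markets. arXiv:1903.11360.
\bibitem{Fei} U.~Feige.
On maximizing welfare when utility functions are subadditive. {\em SIAM J. Comput.} 39, 2009.
\bibitem{MPH} U.~Feige, M.~Feldman, N.~Immorlica, R.~Izsak, B.~Lucier and V.~Syrgkanis.
A unifying hierarchy of valuations with complements and substitutes. arXiv:1408.1211.
\bibitem{FF} U.~Feige and A.~Fine.
Constant-MMS allocations with subadditive valuations. arXiv:2612.31277.
\bibitem{FGL} M.~Feldman, N.~Gravin and B.~Lucier.
Combinatorial Walrasian equilibrium. arXiv:1304.2244.
\bibitem{FSW} M.~Feldman, G.~Shabtai and A.~Wolfenfeld.
Two-price equilibrium. arXiv:2112.08215.
\bibitem{FKL} H.~Fu, R.~Kleinberg and R.~Lavi.
Conditional equilibrium outcomes via ascending price processes with applications to combinatorial
auctions with item bidding. EC 2012.
\bibitem{GS} F.~Gul and E.~Stacchetti.
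Walrasian equilibrium with gross substitutes. {\em J. Econ. Theory} 87, 1999.
\bibitem{KC} A.~Kelso and V.~Crawford.
Job matching, coalition formation, and gross substitutes. {\em Econometrica} 50, 1982.
\bibitem{LLN} B.~Lehmann, D.~Lehmann and N.~Nisan.
Combinatorial auctions with decreasing marginal utilities. {\em Games Econ. Behav.} 55, 2006.
\bibitem{Leh} D.~Lehmann.
Quality of local equilibria in discrete exchange economies. arXiv:1807.00304.
\bibitem{LOS} D.~Lehmann, L.~O'Callaghan and Y.~Shoham.
Truth revelation in approximately efficient combinatorial auctions. {\em J. ACM} 49, 2002.
\bibitem{MNP} C.~MacRury, R.~Neogi, K.~Pashkovich, S.~Singla, S.~M.~Sundaram and C.~Swamy.
Efficient algorithms for online subadditive combinatorial allocations. arXiv:2610.09050.
\bibitem{NPS} R.~Neogi, K.~Pashkovich and C.~Swamy.
Constant-factor maximin share allocations over subadditive valuations. arXiv:2612.35816.
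\bibitem{SS} M.~Seddighin and S.~Seddighin.
Beating the logarithmic barrier for the subadditive maximin share problem. EC 2025.
\bibitem{Val} L.~Valiant.
Short monotone formulae for the majority function. {\em J. Algorithms} 5, 1984.
\end{thebibliography}

\appendix

\section{A tame valuation far from the familiar classes} \label{app:far}
The first part of Theorem~\ref{the:main} cannot be obtained by approximating the valuations by
subadditive, $a$-submodular or MPH-$d$ valuations.

\begin{theorem} \label{the:far}
Let $m , d \geq 2$ be integers and let $F = \lceil 2^{d} (d \ln m + 2) \rceil$.
There is a $3$-subadditive valuation $v$ on $m$ items with
\[
v(X) \: > \: \frac{m - 1}{2 \log (F + 2)}
\]
such that every valuation $w \leq v$ satisfies $w(X) \leq F$ if it is subadditive or MPH-$d$, and
$w(X) \leq a F$ if it is $a$-submodular.
\end{theorem}
For $d = o(\log m)$ and $a = m^{o(1)}$ the two values differ by a factor of at least
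$m^{1 - o(1)}$.
\begin{proof}
Give each item $j$ an independent uniform vector $z^{j} \in \{ 0 , 1 \}^{F}$, and let
$R_{t} = \{ j : z^{j}_{t} = 1 \}$ for $1 \leq t \leq F$.
The probability that some set of at most $d$ items is contained in no $R_{t}$ is at most
$m^{d} (1 - 2^{- d})^{F} \leq e^{-2}$.

A {\em formula} is either one of the $F$ coordinates or the majority of three formulas.
Its size is its number of leaves.
Complementing the input of a formula complements its output, so a formula is true on exactly half
of $\{ 0 , 1 \}^{F}$. It is thus true on all the $z^{j}$ with probability $2^{- m}$.
In prefix notation a formula of size at most $b$ has at most $2 b$ symbols, so there are at most
$(F + 2)^{2 b}$ such formulas.
For $b = \lfloor (m - 1) / (2 \log (F + 2)) \rfloor$, the probability that one of them is true on
all the $z^{j}$ is at most $1/2$.
Since $e^{-2} + 1/2 < 1$, we can fix vectors for which neither event occurs.

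Let $v(\emptyset) = 0$. For $S \neq \emptyset$, let $v(S)$ be the least size of a formula that is
true on $z^{j}$ for all $j \in S$.
Sets of one or two items have value $1$.
If $D$ is partitioned into three nonempty parts, the majority of formulas for the three sets
$D - A_{l}$ is true on all of $D$.
This shows, by induction on $|D|$, that $v$ is finite.
It also proves~(\ref{eq:ksub}) for $k = 3$, the case of an empty part being trivial.
Clearly $v$ is monotone, $v(X) \geq b + 1$ and $v(R_{t}) \leq 1$.

Let $w \leq v$. The sets $R_{t}$ cover $X$ and $w(R_{t}) \leq 1$.
Adding them one after the other gives $w(X) \leq F$ if $w$ is subadditive, and $w(X) \leq a F$ if
$w$ is $a$-submodular.
If $w$ is MPH-$d$, take weights $h_{e}$ that attain the maximum at $X$.
Each set $e$ lies in some $R_{t}$, and therefore
\[
w(X) = \sum_{e} h_{e} \leq \sum_{t} \sum_{e \subseteq R_{t}} h_{e}
\leq \sum_{t} w(R_{t}) \leq F.
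\]
\end{proof}

\end{document}
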